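# Weighting an Exact Heuristic Can Defeat Moving-Target Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the heuristic function by a weight $1+\varepsilon$ is a standard way to speed up real-time search, and the Moving-Target Search (MTS) algorithm is known to stay complete in finite spaces when its heuristic overestimates. We ask what the weight does to MTS when the underlying heuristic is exact. Such a heuristic ranks every move correctly, so a problem solver that never learned would need no more steps of speed advantage than the initial distance. We show that learning destroys this guarantee. (1) In spaces with $n$ states and diameter $D$, MTS can need $\Theta(\varepsilon Dn^2)$ such steps, and this order is tight. (2) In infinite spaces, MTS is incomplete for every $\varepsilon>0$. On a ladder, a target of arbitrarily small average speed escapes under every tie-breaking rule. On the obstacle-free grid with weighted Manhattan distance, the original algorithm guarantees capture exactly when the initial distance is less than $2+2/\varepsilon$.

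## 1 INTRODUCTION

A real-time search agent acts after a shallow look-ahead, and revises its heuristic estimates so that it does not repeat a mistake forever. Learning Real-Time A\* (LRTA\*) [8] does this for a fixed goal. Moving-Target Search (MTS) [4, 5] does it for a goal that moves. In a finite space, MTS catches every target that keeps skipping an occasional turn (*completeness*).

For a fixed goal, it often pays to multiply the initial heuristic by a weight $1+\varepsilon$ [6, 10]. With this motivation, Shimbo and Ishida [9] proved that MTS is complete with overestimating heuristics too. Their key lemma says that the largest additive overestimate in the table never grows. It does not say where that overestimate may travel, or how many entries it may reach.

The distinction matters for weights, which put large overestimates on distant pairs of states and small ones on nearby pairs. We therefore ask: *can a target exploit the weight alone?* To exclude all other sources of error, we take the initial heuristic to be $(1+\varepsilon)h^\star$, where $h^\star$ is the true distance. LRTA\* follows a shortest path with this heuristic, and MTS with learning switched off always moves straight towards the target.

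With learning switched on, the answer is yes. The target can make the updates carry the overestimate of a distant pair to an adjacent pair, where it acts as a wall, and then make them copy that wall. Section 3 uses this to determine the worst-case cost in finite spaces, which is cubic for every fixed $\varepsilon>0$. Section 4 shows that the copying can go on forever in infinite spaces. Table 1 summarizes the results.

**Table 1.** Worst-case behavior with exact and nearly exact heuristics ($n$ states, diameter $D$, initial distance $d_0$)

| Target | Initial heuristic | Finite spaces | Infinite spaces |
|---|---|---|---|
| Stationary | $(1+\varepsilon)h^\star$ | Shortest path | Shortest path |
| Moving | $h^\star$ | At most $d_0$ skips | At most $d_0$ skips |
| Moving | $h^\star$, one entry raised by $e$ | Complete [9]; $\Theta(en^2)$ skips† (this paper) | Incomplete if $e>2$ (this paper) |
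| Moving | $(1+\varepsilon)h^\star$ | Complete [9]; $\Theta(\varepsilon Dn^2)$ skips† (this paper) | Incomplete (this paper) |

† In the parameter ranges given in Section 3.3.

## 2 PRELIMINARIES

### 2.1 The MTS problem

The state space is a connected, simple, undirected graph with unit costs. It may be infinite, but all degrees are finite. The *problem solver* is at a state $x$ and the *target* at a state $y$. In each *round*, the target either moves to an adjacent state or *skips*, and then the problem solver moves to an adjacent state. The target is caught when $x=y$. As in [9], the target may know everything about the problem solver.

An algorithm is *complete* if no target can skip infinitely often without being caught. We measure cost by the number of skips before capture, which is the amount of speed advantage the problem solver consumes. The *speed* of a target that is never caught is the upper limit of the fraction of rounds in which it moves.

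**Definition 1** The *level* of a pair $q=(x,y)$ is the distance $h^\star(q)$. The pair of the agents' locations is the *current* pair, and $d_0$ is its initial level. A pair is *visited* once it has been current. A move is *inward* if it lowers the level and *outward* if it raises it. *Row* $y$ is the set of pairs whose second state is $y$.

### 2.2 The MTS algorithm

MTS keeps an estimate $h(q)$ for every pair, initially $h_0(q)$. Figure 1 shows one round.

> 1. If the target moves and takes the current pair from $q$ to $q'$, back up the value $v=h(q')-1$ to $q$.
> 2. Let $q=(x,y)$ now be the current pair. Among the *options* $q'=(x',y)$ with $x'$ adjacent to $x$, choose one that minimizes $h(q')$. Back up $v=h(q')+1$ to $q$, and move to $x'$.

**Figure 1.** One round of MTS

To back up $v$ to $q$ is to replace $h(q)$ by a value satisfying

$$v\le h_{\rm new}(q)\le\max\{h(q),v\}. \tag{1}$$

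**Remark 1** The original rule of Ishida and Korf [5] takes the right end of (1), and that of Shimbo and Ishida [9] takes the left end. All our results except Theorem 3(b) hold for every rule satisfying (1).

We write $w=1+\varepsilon$, and call $u(q)=h(q)-h^\star(q)$ the *excess* of $q$. Unless stated otherwise, $\varepsilon>0$ and $h_0=wh^\star$.

### 2.3 Basic lemmas

Lemmas 1(b) and 2 adapt the two lemmas in the completeness proof of [9].

**Lemma 1** *(a) After a move from $q$ to $q'$ that is either a move of the problem solver or an outward move of the target, $u(q)\ge u(q')$.*

*(b) For any $h_0$, if all pairs of level at most $M$ initially have excess at most $e$, this remains so as long as no higher level is visited.*

**Proof** In (a), $v-h^\star(q)\ge u(q')$, because one move changes the level by at most one. For (b), a move of the target gives $v-h^\star(q)\le u(q')$. A move of the problem solver gives $v-h^\star(q)\le u(q'')$ for any inward option $q''$. Both claims now follow from (1). □

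**Lemma 2** *Let $h_0\ge h^\star$ and $e\ge0$. If after some rounds $N$ pairs have been visited, and each has excess at most $e$, then the target has skipped at most $d_0+N\lfloor e\rfloor$ times.*

**Proof** Let $V$ be the set of these $N$ pairs. At each moment, let $\Phi$ be the sum of $\lfloor h(q)\rfloor$ over the pairs of $V$ other than the current one. A move from $q$ to $q'$ changes $\Phi$ by $\lfloor h_{\rm new}(q)\rfloor-\lfloor h(q')\rfloor$. This is at least $1$ for the problem solver and at least $-1$ for the target. Hence $\Phi$ grows by at least the number of skips. It is initially at least $\sum_V h^\star-d_0$, and finally at most $\sum_V h^\star+N\lfloor e\rfloor$. □

In particular, $h_0=h^\star$ allows at most $d_0$ skips in any space, finite or not.

**Lemma 3** *Suppose that all moves of the target have been outward, and no level below $k$ has been visited. If the problem solver is to move at level $k+1$ and has an unvisited inward option, then that option is a minimizer, and all minimizers are inward.*

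**Proof** By Lemma 1(a), every pair of level at least $k$ still has excess at least $\varepsilon k$. An unvisited pair of level $k$ has exactly this excess. □

Thus a stationary target is reached along a shortest path.

## 3 COST OF MTS IN FINITE STATE SPACES

### 3.1 Carrying an overestimate inward

An outward move of the target copies excess to the level below. By leading the problem solver around a cycle and skipping once per lap, the target can chain such copies together.

Let $M\ge2$, and let $Z=z_0z_1\cdots z_{\ell-1}$ be a simple cycle, with indices modulo $\ell$. Let $Z'$ be a finite walk that begins with $z_0z_1z_2$ and uses no edge twice in the same direction. A *piece* is a subwalk of $Z$ of length at most $M$, or of $Z'$ of length at most 2.

**Lemma 4** *Suppose that every piece is the only shortest path between its ends. Starting from $(z_0,z_{M-1})$, the target can lead the problem solver $M-2$ times around $Z$ and then along $Z'$, so that every visited pair consists of the first and last states of a piece. At the end, the agents occupy the last edge of $Z'$, the target is to move, and*

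$$h(z_0,z_1)\ge 1+\varepsilon M. \tag{2}$$

**Proof** Number the laps $k=M-1,M-2,\dots,2$. Lap $k$ begins at $(z_0,z_k)$, which is then the only visited pair of level at most $k$. The target steps forward in every round, except that it skips when the problem solver is at $z_{\ell-1}$.

The pairs $(z_i,z_{i+k})$ for $0<i<\ell$, followed by $(z_0,z_{k-1})$, are distinct and unvisited. Each in turn is the only inward option, so by Lemma 3 the problem solver takes it. The last lap ends at $(z_0,z_1)$. The target then follows $Z'$ without skipping. Since no directed edge is repeated, Lemma 3 again makes the problem solver follow.

Count this last walk as lap 1. The first move of lap $k$ takes $(z_0,z_k)$ outward to $(z_0,z_{k+1})$, and so gives $u(z_0,z_k)\ge u(z_0,z_{k+1})$. The pair $(z_0,z_k)$ is not updated again before it is read at the start of the next lap, and $(z_0,z_1)$ is not updated again at all. Since initially $u(z_0,z_M)=\varepsilon M$, (2) follows. □

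**Remark 2** Uniqueness was used only to exclude ties between inward options. The lemma also holds if the pieces are merely shortest paths and these ties are broken in favor of the route.

### 3.2 Copying a wall to many rows

For $m,m'\ge1$, build a graph $G$ from the following parts:

- a cycle $Z=z_0z_1\cdots z_{2M}$;
- a path $z_0\,b\,c$ and a pentagon $c\,p_1p_2p_3p_4$;
- $m$ leaves attached to $c$;
- leaves $t_1,\dots,t_{m'}$ attached to $z_1$.

The next lemma shows that a wall at $(z_0,z_1)$ can be copied into row $t_i$ without being used up.

**Lemma 5** *Consider a run in $G$ with any $h_0\ge h^\star$. Let $w\ge1$ and $E>5w+2$. Suppose that row $t_i$ holds the values $wh^\star$, the current pair is $(c,z_1)$, the target is to move, and*

$$h(z_0,z_1)\ge E>h(c,z_1). \tag{3}$$

*Then the target, using only $z_1$ and $t_i$, can skip at least $m(E-5w-4)$ times and return to the same pair and turn, with (3) still valid.*

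**Proof** While (3) holds, a problem solver moving from $(b,z_1)$ goes to $c$. The target proceeds in three steps.

*Step 1.* Whenever the problem solver is at $c$ and $h(b,z_1)<E-1$, the target skips until the problem solver is back at $c$. Each of these departures from $c$ backs up less than $E$. So (3) persists, and the problem solver never reaches $z_0$. By Lemmas 1(b) and 2, the skipping cannot last forever. The step therefore ends at $(c,z_1)$ with $h(b,z_1)\ge E-1$.

*Step 2.* The target moves to $t_i$. The problem solver goes to $b$, whose estimate in row $t_i$ is $3w$, against $5w$ for its other options. This leaves $h(c,t_i)\le4w$. The target returns to $z_1$, which gives

$$h(b,t_i)\ge E-2. \tag{4}$$

The problem solver goes back to $c$, and the target moves to $t_i$ again. Both moves to $t_i$ back up at most $4w-1<E$ to $(c,z_1)$, so (3) persists.

*Step 3.* Let $k=\lceil(E-2-5w)/2\rceil$. The target skips until the problem solver has entered a leaf of $c$ for the $mk$-th time in this step.

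Let $\mu$ be the least estimate of these leaves in row $t_i$. Initially they all have estimate $5w$, and $h(c,t_i)\le\mu+1$. Every departure from $c$ preserves this inequality. By (1), a trip to a leaf and back sets $h(c,t_i)$ to exactly $\mu+1$, and raises that leaf from $\mu$ to exactly $\mu+2$. Before the $mk$-th entry, some leaf has been raised fewer than $k$ times, so

$$\mu\le5w+2(k-1)<E-2.$$

By (4), the problem solver therefore never chooses $b$. By Lemma 2, it cannot stay in the pentagon forever.

After the $mk$-th entry, the target returns to $z_1$, and the problem solver steps from its leaf to $c$. Neither move affects (3). Up to that entry, the problem solver has made at least $2mk-1$ moves in this step, all but the first following a skip. Finally, $2mk-2\ge m(E-5w-4)$. □

### 3.3 The tight bound

**Theorem 1** *Let $h_0=(1+\varepsilon)h^\star$. In a space with $n$ states and diameter $D$, MTS allows at most $D+n^2\lfloor\varepsilon D\rfloor$ skips. Conversely, if $n\ge4D$ and $\varepsilon(D-9)>8$, there is such a space in which, under every tie-breaking rule, a target can skip at least*

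$$\frac{n^2}{16}\bigl(\varepsilon(D-9)-8\bigr)$$

*times before it is caught.*

**Proof** The upper bound follows from Lemmas 1(b) and 2 with $e=\varepsilon D$.

For the lower bound, take $G$ with $M=D-4$. It has diameter $D$ and $2D-1+m+m'$ states, so we can obtain $n$ states with $m,m'\ge n/4$. Apply Lemma 4 with

$$Z'=z_0z_1\cdots z_{2M}\,z_0\,b\,c\,p_1p_2p_3p_4\,c\,b\,z_0 .$$

This ends at $(b,z_0)$ with $h(z_0,z_1)\ge E$, where $E=1+\varepsilon M$. Note that $E-5w-4=\varepsilon(D-9)-8>0$.

The target now moves to $z_1$. The pair $(c,z_1)$ is unvisited and has estimate $3w<E$, so the problem solver moves to $c$ and (3) holds. Applying Lemma 5 to $t_1,\dots,t_{m'}$ in turn gives at least $mm'(E-5w-4)$ skips. □

The worst case is thus $\Theta(\varepsilon Dn^2)$ whenever $n\ge4D$, $D\ge18$ and $\varepsilon D\ge32$. For fixed $\varepsilon>0$ and unrestricted diameter, it is $\Theta(n^3)$. Without the weight, or without learning, it is less than $n$.

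Lemma 5 also shows that one wrong entry costs as much, up to a constant factor, as a table full of them.

**Corollary 1** *Let $e>8$ and $n\ge6$. There is a tree with $n$ states in which raising a single entry of $h^\star$ by $e$ allows at least $\lfloor(n-4)^2/4\rfloor(e-8)$ skips. Any $h_0$ with $h^\star\le h_0\le h^\star+e$ allows at most $d_0+n^2e$ skips, and at most $d_0+ne$ if the target is stationary.*

**Proof** Keep only the path $z_1z_0\,b\,c$ of $G$ and $n-4$ leaves, divided as evenly as possible. Raise $h_0(z_0,z_1)$ and start at $(c,z_1)$. The proof of Lemma 5 applies with $w=1$ and $E=1+e$. The upper bounds follow from Lemmas 1(b) and 2. □

## 4 INCOMPLETENESS OF MTS IN INFINITE STATE SPACES

The copies in Lemma 5 may be lower than the original wall, so that argument cannot be iterated on its own output indefinitely. An endless escape needs a way to move the wall without loss. We give two.

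### 4.1 Escape on a ladder

The *ladder* of width $s\ge2$ is the subgraph of the square grid formed by the horizontal lines at heights $0$ and $s$, together with vertical rungs at the multiples of $s$. Its maximum degree is 3 and its shortest cycles have length $4s$. Write $g_j=(-j,0)$ and $E=1+\varepsilon s$.

The target first applies Lemma 4 with $M=s$. Here $Z$ is the square through $(0,0)$, $(s,0)$, $(s,s)$, $(0,s)$, with $z_0=g_0$ and $z_1=g_{-1}$. The walk $Z'$ follows $Z$ to $(0,s)$ and continues west to $(-s,s)$. This gives $h(g_0,g_{-1})\ge E$.

The target then follows a fixed route in *stages* $j=0,1,2,\dots$, each consisting of two laps. A lap of stage $j$ goes down the rung at $-s\lceil(j+1)/s\rceil$, east for $2s$ steps, up the rung there, and west to the start of the next lap. It has at most $7s$ edges, and passes exactly once through $g_{j+1},g_j,g_{j-1}$, in this order. The target takes its next step when the problem solver is adjacent to it, and skips otherwise.

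**Lemma 6** *No level above $s$ is visited, and the target is never caught. If $p,p',p''$ are consecutive on the route, then after the target steps to $p''$, the problem solver eventually becomes adjacent to it again, and does so by moving from $p$ to $p'$.*

**Proof** We use induction on time. By Lemma 1(b), pairs of level at most $s$ have excess at most $\varepsilon s$. At level $s$, an inward option therefore has estimate less than $ws$, while the other options are unvisited and have estimate $w(s+1)$. So the problem solver never exceeds level $s$.

The target steps to $p''$ when the problem solver is at $p$, which gives level 2. If it then skipped forever, only finitely many pairs would be visited, contradicting Lemma 2. The ball of radius $s$ around $p''$ is a tree, so the problem solver can first return to level 1 only along the edge from $p$ to $p'$. □

**Lemma 7** *During stage $j$, the estimate $h(g_{j+1},g_{j-1})$ reaches at least $E+1$.*

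**Proof** We show by induction that $h(g_j,g_{j-1})\ge E$ when the target arrives at $g_{j-1}$ in the first lap of stage $j$. A row changes only while the target occupies or leaves its state, so this holds for $j=0$.

Assume it for $j$. By Lemma 6, the target's wait at $g_{j-1}$ ends with the problem solver moving from $g_{j+1}$ to $g_j$. This gives $h(g_{j+1},g_{j-1})\ge E+1$.

The target next arrives at $g_{j-1}$ in the second lap, by a move that takes $(g_{j+1},g_j)$ to $(g_{j+1},g_{j-1})$. This gives $h(g_{j+1},g_j)\ge E$. Its next arrival at $g_j$ is in the first lap of stage $j+1$, which completes the induction. □

It remains to count the skips spent on climbing each wall.

**Theorem 2** *For all $\varepsilon>0$ and $\sigma>0$, there is a ladder on which, under every tie-breaking rule, a target of speed less than $\sigma$ is never caught by MTS with $h_0=(1+\varepsilon)h^\star$.*

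**Proof** Fix $j$, and let $q_k=(g_{j-1+k},g_{j-1})$, a pair of level $k$. Let $\mu_k\ge wk$ be the largest estimate that $q_k$ has had so far. For $k\ge2$, only the problem solver ever moves from $q_k$, and it backs up at most $\min\{h(q_{k-1}),h(q_{k+1})\}+1$. By (1), at all times and for all $k\ge2$,

$$\mu_k\le\mu_{k+1}+1,\qquad \mu_{k+1}\le\max\{w(k+1),\mu_k+1\}\le\mu_k+w .$$

Hence one move from $q_k$ raises $\mu_k$ by at most $w+1$.

By Lemma 7 and the first inequality, $\mu_k\ge E-k$ at the end of stage $j$. Put $\kappa=E/(w+1)$. By then the problem solver has moved from $q_k$ at least $(E-k-wk)/(w+1)=\kappa-k$ times. For $k\ge3$, each such move follows a skip. If $\kappa>3$, summing over $k$ gives at least $(\kappa-3)^2/2$ skips made at the state $g_{j-1}$.

These states are distinct for distinct stages, and the target moves at most $14s$ times per stage. Its speed is therefore at most $28s/(\kappa-3)^2$. Since $\kappa=(1+\varepsilon s)/(2+\varepsilon)$, this tends to zero as $s\to\infty$. □

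### 4.2 Escape on the obstacle-free grid

We now turn to the four-connected grid $\mathbb Z^2$, where $h^\star$ is the Manhattan distance. We write $x=(x_1,x_2)$ and $y=(y_1,y_2)$. The escape uses the following tie-breaking rule.

**Definition 2** *Rule T* prefers unvisited options to visited ones. Subject to this, it prefers going straight to turning, and turning to reversing. Remaining ties are broken arbitrarily.

Let $d_0\ge2+2/\varepsilon$, $M=d_0+1$ and $L=M+10$. For $j\ge0$, define the pairs

$$W_j=\bigl((1-j,0),(2-j,0)\bigr),\quad P_j=\bigl((-j,0),(2-j,0)\bigr),\quad A_j^\pm=\bigl((-j,\pm1),(-j,0)\bigr).$$

A wall at $W_j$ will deflect the problem solver at $P_j$. The deflection raises $h(P_j)$, and the target copies the raised value to $W_{j+1}$.

**Preparation.** Let $Z$ be the square with successive corners $z_0=(1,0)$, $(L,0)$, $(L,L)$, $(1,L)$. Let $Z'$ run in straight segments through

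$$(1,0),\ (L,0),\ (L,L),\ (0,L),\ (0,-L),\ (L,-L),\ (L,-2L),\ (0,-2L),\ (0,0),\ (1,0).$$

Every piece is a shortest path. If the problem solver has two inward options, a corner lies strictly between the agents, and the problem solver's next step on the route is straight ahead. Rule T therefore follows the route, and Lemma 4 applies by Remark 2. The preparation ends with the problem solver entering $W_1$ northwards, and with $h(W_0)\ge1+\varepsilon M\ge3w$.

**Schedule.** The play continues in *periods* $j=0,1,2,\dots$. Table 2 shows a *northern lap* of period 0. A *southern lap* is its reflection in the horizontal axis. In period $j$, all positions are shifted $j$ steps west. The *rival* is the problem solver's other inward move, if there is one.

**Table 2.** A northern lap, starting from $x=(0,0)$, $y=(1,0)$

| Round | Target moves to | Problem solver moves to | Rival | Resulting $y-x$ |
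|---|---|---|---|---|
| 1 | (2, 0) | (0, 1), outward | – | (2, −1) |
| 2 | (2, −1) | (1, 1) | (0, 0) | (1, −2) |
| 3 | (2, −2) | (2, 1) | (1, 0) | (0, −3) |
| 4 | (1, −2) | (2, 0) | (1, 1) | (−1, −2) |
| 5 | (0, −2) | (2, −1) | (1, 0) | (−2, −1) |
| 6 | (−1, −2) | (2, −2) | (1, −1) | (−3, 0) |
| 7 | (−1, −1) | (1, −2) | (2, −1) | (−2, 1) |
| 8 | (−1, 0) | (0, −2) | (1, −1) | (−1, 2) |
| 9 | skips | (−1, −2) | (0, −1) | (0, 2) |
| 10 | skips | (−1, −1) | – | (0, 1) |
| 11 | (0, 0) | (−1, 0) | (0, −1) | (1, 0) |

Period $j$ has three parts:

1. A lap from $W_{j+1}$ to $W_{j+2}$, northern or southern according to the problem solver's heading.
2. A *link round*, in which both agents step east, passing through $P_{j+1}$ to $W_{j+1}$.
3. The lap of the other kind, which ends at $W_{j+2}$ again.

A period thus has 23 rounds and four skips. All moves of the target are outward. We must show that MTS makes the moves assigned to it.

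Call a pair *worn* if the problem solver has ever made an inward move from it. Before capture, no pair of level 1 is worn.

**Lemma 8** *As long as the play follows the schedule, the following hold.*

*(a) The pairs assigned to the problem solver in rounds 1–10, and the pair entered by the target in round 11, are previously unvisited. So are $P_j$ and $W_{j+2}$ when they first occur in the schedule.*

*(b) No option in round 1 and no rival in rounds 2–9 is worn.*

*(c) Every pair satisfies $h\ge wh^\star-\varepsilon$. Every pair that is not worn satisfies $h\ge wh^\star$.*

**Proof** First consider visits made during the periods. Give $(x,y)$ the *type* $(y_2;\,y-x)$, which is invariant under horizontal shifts. By Table 2, the pairs that end rounds 1–10 of the two laps have twenty distinct types. All other scheduled pairs have level 4 or one of the further types $(0;1,\pm1)$, $(0;1,0)$, $(0;2,0)$. Each of the twenty types, and each of $(0;1,\pm1)$, is entered once per period, at a new shift each time. So the periods cause no violation of (a).

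The pairs of level at most 3 that become worn during the periods are those left in rounds 9–11 and in the link round. They have $y_2=0$ and

$$y-x\in\{(-1,\pm2),\ (0,\pm2),\ (1,\pm1),\ (2,0)\}.$$

The pairs in (b) have level at most 3. Those with $y_2=0$ have $y-x$ equal to $(1,0)$, $(2,\pm1)$, $(3,0)$, $(-2,\pm1)$ or $(-1,\pm1)$. So the periods cause no violation of (b).

Next consider the preparation. We may set aside the option $W_j$ of round 1, since it has level 1. The remaining pairs in (a) and (b) have level at most 3, $x_1\le2$ and $|x_2|\le2$. A pair in this range that was visited in the preparation satisfies one of:

- (i) $1\le x_1\le y_1$ and $0\le y_2\le x_2$;
- (ii) $x_1=0$, $y_1\in\{0,1\}$, and level at most 2.

Our pairs fail (i). In round 1 and for $P_j$, we have $x_1\le0$. In rounds 2–4, we have $y_2<0$ or $y_2>x_2$. In rounds 5–11, we have $y_1\le0$. They also fail (ii): those of level at most 2 have $x_1<0$ or $y_1<0$, except for $P_0$, which has $y_1=2$. This proves (a) and (b).

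For (c), use induction on time. The problem solver enters only unvisited pairs and pairs of level 1, none of which is worn. Its inward move from level $k$ thus backs up at least $w(k-1)+1=wk-\varepsilon$. An outward move of either agent from level $k$ backs up at least $w(k+1)-\varepsilon-1=wk$. □

**Lemma 9** *Under Rule T, the play follows the schedule forever.*

**Proof** We maintain the following at the start of period $j$: the pairs $W_j$ and $A_j^\pm$ are visited, and

$$h(W_j)\ge3w,\qquad h(A_j^\pm)\ge2w-1,\qquad h(W_{j+1})\le2w-1,\qquad h(P_j)\le2w. \tag{5}$$

For $j=0$, the first inequality was shown above. Along $Z'$, the target moved from each $A_0^\pm$ to an unvisited pair of level 2, which gives the second. The pairs $W_1$ and $P_0$ still have their initial estimates.

Assume (5). The schedule of period $j$ does not visit $W_j$ or $A_j^\pm$, so their estimates stay fixed.

*Round 1.* The problem solver moves from $P_j$. The assigned option is unvisited and has estimate $3w$. By (5) and Lemma 8, no option is lower. In the first lap, the assigned move is straight ahead, so Rule T takes it. In the second lap, the problem solver is heading east. The option $W_j$ ahead and the side used in the first lap are both visited, and the only other competitor is a reversal. Rule T again takes the assigned move.

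*Rounds 2–10.* The assigned option is unvisited and inward. By Lemma 8, all outward options are strictly higher, and the rival is no lower. In Table 2, the rival always requires a sharper turn than the assigned move. So the assigned move is taken.

*Round 11 of the first lap.* The assigned option $W_{j+2}$ is unvisited and has estimate $w$. The rival is one of $A_j^\pm$, which is visited and has estimate at least $2w-1\ge w$. Outward options have estimate at least $3w-\varepsilon=2w+1$. So the assigned move is taken.

*Link round.* The target enters the unvisited pair $P_{j+1}$, which sets $h(W_{j+2})=2w-1$. The only update of $W_{j+1}$ so far in this period came at the very start, and backed up at most $2w-1$. Hence $h(W_{j+1})\le2w-1$ still holds, whereas outward options have estimate at least $2w+1$. The problem solver moves to $W_{j+1}$, leaving $h(P_{j+1})\le2w$.

*Round 11 of the second lap.* Now $h(W_{j+2})=2w-1$. The rival is visited and no lower, the outward options are higher, and the assigned move is straight ahead. Rule T takes it.

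We have obtained the last two inequalities of (5) for $j+1$. The second holds because in round 11 of the two laps the target moves from $A_{j+1}^\pm$ to unvisited pairs of level 2. Finally, the problem solver's move in round 1 of the first lap gives $h(P_j)\ge3w+1$. The target's move in round 1 of the second lap then gives $h(W_{j+1})\ge3w$. □

**Theorem 3** *Consider MTS on $\mathbb Z^2$, with $1+\varepsilon$ times the Manhattan distance as its initial heuristic.*

*(a) Suppose the agents start on a common grid line at distance $d_0\ge2+2/\varepsilon$. Under Rule T, a target that follows a fixed sequence of moves, eventually skipping four times in every 23 rounds, is never caught.*

*(b) Suppose $d_0<2+2/\varepsilon$. With the Ishida–Korf update rule and any tie-breaking, the problem solver always moves inward, and so allows at most $d_0$ skips.*

**Proof** Part (a) follows from Lemma 9 and the symmetry of the grid.

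For (b), suppose all moves of the problem solver so far were inward. Then no level above $d_0+1$ has been visited. By Lemma 1(b), the excess on these levels is at most $\varepsilon(d_0+1)<2+3\varepsilon$. At level $k\ge2$, an inward option thus has estimate less than $k+1+3\varepsilon$. Every other option is outward. Since estimates never decrease, its estimate is at least $w(k+1)\ge k+1+3\varepsilon$. At level 1, the inward option has estimate 0 and is the only minimizer. So the next move is inward too. □

For example, weight 1.5 guarantees capture from distance 5, but not from distance 6.

**Remark 3** The escape also works with $w=1$ if the single entry $h_0(W_0)$ is raised by more than 2. Start at $((0,2),(0,1))$ and follow the rest of $Z'$. Lemmas 8 and 9 apply as before. The only difference is that $W_0$ is unvisited, and is rejected in round 1 because it is strictly higher than the assigned option.

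## 5 RELATED WORK

**Moving-Target Search** Ishida and Korf [4, 5] proved completeness and an $O(n^3)$ worst-case bound for nonnegative admissible heuristics. The potential in Lemma 2 is a rounded form of their heuristic disparity, as restated by Shimbo and Ishida [9]. The upper bound in Theorem 1 is essentially contained in the argument of [9]. What is new is that this bound is attained by a heuristic that ranks every move correctly.

Shimbo and Ishida mention an earlier belief that overestimates make MTS incomplete, and refute it for finite spaces. Theorems 2 and 3 show that the belief is right for infinite spaces, where the unweighted $h^\star$ still guarantees capture. Both escapes read only pairs of bounded level, so they survive capping the overestimates at a large enough constant.

**Weighted search** Weighted LRTA\* is analyzed in [6, 10], and within a more general framework in [3]. Bulitko and Bulitko [2] prove completeness in infinite spaces for a class of backtracking algorithms with a finite learning quota, assuming $h\le\theta h^\star$. These results concern stationary goals, for which the multiplicative bound is maintained. Lemma 4 shows that MTS can turn a factor $1+\varepsilon$ into a factor $1+\varepsilon M$. Wilt and Ruml [12] study cases where weights harm off-line search, but there the underlying heuristic is itself a poor guide.

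**Lower bounds** Koenig [7] gives quadratic worst-case bounds for real-time search with a fixed goal. Sturtevant and Bulitko [11] show that an agent must revisit states many times to fill a depression in its initial heuristic. The counting in Lemma 5 and Theorem 2 uses that idea. Here, however, the initial heuristic $(1+\varepsilon)h^\star$ has no depressions, and all of them are created by learning. Ayesta et al. [1] show that Q-learning can be unstable in infinite state spaces, in a stochastic control setting.

## 6 CONCLUSION

We have shown that a target can turn a weight on an exact heuristic against MTS. (1) In finite spaces, the worst-case number of skips rises from at most $D$ to $\Theta(\varepsilon Dn^2)$. (2) In infinite spaces, every weight above one destroys completeness, even on the obstacle-free grid.

The cause is that one move of the target can change the weighted heuristic by $1+\varepsilon$, while the update allows for a change of only 1. Subtracting $1+\varepsilon$ instead removes this mismatch. The potential argument then guarantees capture only if the problem solver is faster by more than that factor.

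Our targets are slow on average, but they use long runs at full speed to build the first wall. We do not know how much harm a weight can do when such runs have bounded length. We also leave open whether escape on the obstacle-free grid is possible under random tie-breaking.
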